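\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Sine}{\operatorname{Sine}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Anderson model on thin triangles]{Tracy--Widom and Sine$_\beta$ scaling limits near the edge of the Anderson model with vanishing potentials on thin triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

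\begin{abstract}
Consider the Anderson operator on the points of $\Z^2$ inside a right triangle with legs $n$ and $w$, with zero boundary conditions:
$$(H_n\psi)(z)=\sum_{|z'-z|=1}\psi(z')+\sigma\frac{\fa(z)}{\sqrt{nw}}\psi(z).$$
Here $\sigma>0$ is fixed, $n^{2/5+\varepsilon}\le w\le n^{1-\varepsilon}$, and the $\fa(z)$ are independent with mean $0$, variance $1$ and bounded moments of every order. Put $\beta=16\pi^2/(3\sigma^2)$.

We prove that the rescaled largest eigenvalues converge to the $\operatorname{Airy}_\beta$ process, so the top one has Tracy--Widom$(\beta)$ fluctuations. We also prove that the rescaled spectrum around the energy $4-\kappa\pi^2/w^2$, for any $1<\kappa<4$, converges to $\Sine_{\kappa\beta}$. Thus both local limits of the Gaussian beta ensembles, for every value of the parameter, arise from the nearest-neighbour operator with an i.i.d.\ centered potential.

The edge limit persists on a class of thin convex domains. At the energies above, their limit is a Brownian carousel. It has the speed function of a Sine process exactly when the classically allowed part of the sloping boundary is straight.
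\end{abstract}

\maketitle

\section{Introduction}

Consider the random Schr\"odinger operator
\begin{equation}\label{model}
(H_n\psi)(z)=\sum_{|z'-z|=1}\psi(z')+\sigma\frac{\fa(z)}{\sqrt{nw}}\psi(z),\quad z\in\Omega_n,\qquad \psi=0\text{ outside }\Omega_n,
\end{equation}
on the domain
$$\Omega_n=\{(x,y)\in\Z^2:\ 0<x<n,\ 0<y<w\,p(x/n)\}.$$
Here $\sigma>0$ is fixed and $w=w_n$ is an integer. The main example is the triangle, $p(\xi)=1-\xi$. Throughout the paper we impose

\begin{Assumption}\label{ass}
\begin{enumerate}
\item The $\fa(z)$ are independent, $\E\fa(z)=0$, $\E\fa(z)^2=1$, and $\sup_z\E|\fa(z)|^j<\infty$ for every $j$.
\item The function $p\in C^3([0,1])$ is concave, with $p(0)=1$, $p(1)=0$ and $p'(0)<0$.
\item For some fixed $\varepsilon>0$ we have $w\le n^{1-\varepsilon}$.
\end{enumerate}
\end{Assumption}

Write $\lambda_1^n\ge\lambda_2^n\ge\cdots$ for the eigenvalues of $H_n$.

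On an interval of length $n$, i.i.d.\ potentials of critical size produce limits that differ from those of random matrix theory. In the bulk the critical size is $n^{-1/2}$, and Kritchevski, Valk\'o and Vir\'ag \cite{KVV} obtained the process $\operatorname{Sch}_\tau$. At the edge the critical size is $n^{-3/2}$, and Han \cite{Han} obtained the spectrum of $\mathcal G_\sigma=-\frac{d^2}{dx^2}+\sigma b'$ on $[0,1]$, where $b'$ is white noise. The limits of the beta ensembles appear once the law of the potential depends on the site. A variance decaying like $1/x$ gives $\Sine_\beta$ \cite{KVV}, in analogy with the result of Killip and Stoiciu \cite{KS} for CMV matrices. A mean varying linearly gives the Tracy--Widom$(\beta)$ law \cite{Han}. Han asked whether a centered i.i.d.\ potential can produce Tracy--Widom fluctuations, and considered this unlikely on an interval. He also raised the problem of universal edge limits in higher dimensions.

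In higher dimensions, Valk\'o and Vir\'ag \cite{VVbox} found sequences of long boxes on which the weakly disordered model has $\Sine_1$ statistics. Bulk universality at weak disorder on tori of dimension at least three is treated in \cite{Tori}. These results concern the orthogonal class, which is the one suggested by the symmetry of the matrix. Kotowski and Vir\'ag \cite{KV} obtained Tracy--Widom fluctuations for the smallest positive eigenvalue of an operator on the hexagonal lattice, with special random edge weights that come from an integrable polymer. In numerical work, the level repulsion of a finite disordered sample is often fitted by a continuously varying parameter $\beta$, proportional to the ratio of localization length to sample size \cite{SIZC}.

We show that the nearest-neighbour Anderson model with an i.i.d.\ centered potential realizes the whole beta family exactly. On a thin triangle it has the $\operatorname{Airy}_\beta$ limit at the edge, and Sine limits throughout the first transverse band. The parameter at the edge is
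\begin{equation}\label{beta}
\beta=\frac{16\pi^2|p'(0)|}{3\sigma^2}.
\end{equation}
It depends neither on the law of $\fa$ nor on the aspect ratio. To our knowledge, neither the edge limit nor a Sine limit with parameter different from $1$ was known for this operator on any sequence of domains in $\Z^d$.

\subsection{Tracy--Widom fluctuations at the edge}

The stochastic Airy operator of Ram\'irez, Rider and Vir\'ag \cite{RRV} is
$$\mathcal H_\beta=-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}b'$$
on $[0,\infty)$, with zero boundary condition. The negatives of its eigenvalues form the $\operatorname{Airy}_\beta$ process, whose largest point has the Tracy--Widom$(\beta)$ law. For $\delta>0$, let $\mathcal H_{\beta,\delta}$ be the operator with $\delta\lfloor x/\delta\rfloor$ in place of $x$, and let $\mathcal H_{\beta,0}=\mathcal H_\beta$. Set
$$\ell=\Big(\frac{nw^2}{2\pi^2|p'(0)|}\Big)^{1/3},\qquad \delta_n=\frac{2\pi^2\ell^2}{w^3}.$$
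Note that $\delta_n\to0$ if and only if $w/n^{2/5}\to\infty$.

\begin{theorem}\label{edge}
Suppose that Assumption \ref{ass} holds and $\delta_n\to\delta\in[0,\infty)$. For each fixed $k$, the vector
$$\Big(\ell^2\big(2+2\cos(\pi/w)-\lambda_j^n\big)\Big)_{j=1,\dots,k}$$
converges in distribution to the $k$ lowest eigenvalues of $\mathcal H_{\beta,\delta}$. In particular, if $w/n^{2/5}\to\infty$, then $\ell^2(\lambda_1^n-2-2\cos(\pi/w))$ converges to the Tracy--Widom$(\beta)$ law.
\end{theorem}

When $w$ has order $n^{2/5}$, the lattice steps of the boundary survive in the limit. The resulting operators connect $\mathcal H_\beta$ with the limit in \cite{Han}. Indeed, a dilation turns $\delta^2\mathcal H_{\beta,\delta}$ into $-\frac{d^2}{dx^2}+\delta^3\lfloor x\rfloor+\sigma'b'$ with $\sigma'=2\delta^{3/2}\beta^{-1/2}$. As $\delta\to\infty$ with $\sigma'$ fixed, these quadratic forms increase to that of $\mathcal G_{\sigma'}$.

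\subsection{Sine$_\beta$ scaling limit on the triangle}

We recall the Brownian carousel of Valk\'o and Vir\'ag \cite{VV}. Let $\mathsf u$ be an increasing $C^1$ function on $[0,\infty)$ with $\mathsf u(0)=0$ and $\mathsf u(\infty)=1$. Let $\cW$ be a complex Brownian motion with independent standard real and imaginary parts, and solve
\begin{equation}\label{sse}
d\alpha_\lambda=\lambda\mathsf u'(t)\,dt+\operatorname{Re}\big[(e^{-i\alpha_\lambda}-1)\,d\cW\big],\qquad\alpha_\lambda(0)=0,\quad\lambda\in\mathbb R.
\end{equation}
By \cite[Section 2]{VV}, the limit $N(\lambda)=\lim_{t\to\infty}\alpha_\lambda(t)/2\pi$ exists and is an integer almost surely, and it is nondecreasing in $\lambda$. Its right-continuous version is the counting function of a point process, which we denote by $\operatorname{Car}(\mathsf u)$. The choice $\mathsf u(t)=1-e^{-\beta t/4}$ gives $\Sine_\beta$, the bulk limit of the Gaussian beta ensemble.

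We look near the energy $4-E_n$, where $E_n=\kappa_n\pi^2/w^2$, and assume
\begin{equation}\label{range}
w\ge n^{2/5+\varepsilon},\qquad \kappa_n\to\kappa\in[1,4),\qquad(\kappa_n-1)(n/w)^{2/3}\to\infty.
\end{equation}
The last condition says that the energy leaves the window of Theorem \ref{edge}. It is automatic if $\kappa>1$.

\begin{theorem}\label{triangle}
Let $p(\xi)=1-\xi$, and suppose that Assumption \ref{ass} and \eqref{range} hold. Then, in distribution for the vague topology,
$$\Big\{\frac{nw\sqrt{\kappa_n-1}}{\pi\kappa_n}\,\big(4-E_n-\lambda_j^n\big)\Big\}_{j}\ \Longrightarrow\ \Sine_{\kappa\beta}.$$
\end{theorem}

For example, take $\sigma=4\pi/\sqrt3$ and let the $\fa(z)$ be independent fair signs. The top eigenvalue of this real symmetric matrix has GOE Tracy--Widom fluctuations. Near $4-2\pi^2/w^2$, the same matrix has the determinantal sine process of the GUE as its limit.

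\subsection{A Brownian carousel representation for other shapes}

Theorem \ref{triangle} is a special case of the next result. Put
$$U(x)=\frac{\pi^2}{w^2p(x/n)^2},\qquad U(x_*)=E_n,\qquad T=\int_0^{x_*}\frac{dx}{\sqrt{E_n-U(x)}},$$
where the middle equation defines the turning point $x_*$. If $\kappa>1$, define $\xi_*$ by $\kappa p(\xi_*)^2=1$, and for $0\le\xi<\xi_*$ let
\begin{equation}\label{clocks}
u(\xi)=\frac{\int_0^\xi p\,(\kappa p^2-1)^{-1/2}}{\int_0^{\xi_*}p\,(\kappa p^2-1)^{-1/2}},\qquad
t(\xi)=\frac{3\sigma^2}{4\pi^2}\int_0^\xi\frac{p}{\kappa p^2-1}.
\end{equation}

\begin{theorem}\label{general}
Under Assumption \ref{ass} and \eqref{range}, the point process $\{T(4-E_n-\lambda_j^n)\}_j$ converges in distribution to $\Sine_\beta$ if $\kappa=1$, and to $\operatorname{Car}(u\circ t^{-1})$ if $\kappa>1$. In the second case, $1-u\circ t^{-1}$ is an exponential function if and only if $p$ is affine on $[0,\xi_*]$. The limit is then $\Sine_{\kappa\beta}$.
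\end{theorem}

These results concern the first transverse band, which contains of order $n/w$ eigenvalues, a vanishing fraction of the spectrum. At $\kappa=4$ a second transverse mode begins to propagate, and we make no claim from that point on.

\section{Proof sketch}

Write $L=4-H_n$. The column at $x$ has height about $wp(x/n)$, so its lowest transverse energy is about $U(x)$. Keeping only the lowest mode of each column turns $L$ into
$$-\Delta+U(x)+v_x,\qquad \E v_x^2\approx\frac{3\sigma^2}{2nw^2p(x/n)},$$
with independent centered $v_x$. Without disorder this is the familiar adiabatic approximation for thin domains, see Friedlander and Solomyak \cite{FS}. Near $x=0$ the potential $U$ has slope $\ell^{-3}$, and the variance of $v_x$ is $(4/\beta)\ell^{-3}$. The geometry therefore supplies the linear drift that is added by hand in \cite{Han}.

At energy $E_n$ the local momentum is $k=\sqrt{E_n-U}$. The Pr\"ufer phase responds to a change of energy at rate $1/k$, and it accumulates noise at a rate proportional to $\E v_x^2/k^2$. These are the two clocks in \eqref{clocks}. Their ratio $du/dt$ is proportional to $(\kappa p^2-1)^{1/2}$, whose derivative with respect to $u$ is proportional to $p'$. For a straight boundary, $du/dt$ is thus a multiple of $1-u$, which is the defining property of the Sine carousel.

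The main difficulty is the accuracy required. The level spacing has order $(nw)^{-1}$. The neglected modes shift eigenvalues by about $(nw)^{-1}\log w$, and the random part of this correction is not small in operator norm on the scale of the spacing. The lattice steps of the boundary also couple the modes and reflect the wave.

In Section \ref{s3} we control the coupling by smoothing the transverse ground states over $\sqrt w$ columns. This suffices for the edge limit, proved in Section \ref{s4}. In Section \ref{s5} we show that the mean of the correction is nearly of bounded variation, and that its random part is negligible on states of energy close to $E_n$. Section \ref{s6} matches Pr\"ufer phases from the two ends, following the scheme of \cite{VV,KVV}. The reflections from the steps are estimated in Appendix \ref{app}.

\section{Reduction to one dimension}\label{s3}

\subsection{Notation and a form bound}

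From now on $w\ge cn^{2/5}$ and $n$ is large. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Put
$$\varrho=w/n\le n^{-\varepsilon},\qquad\gamma=(nw)^{-1}=\varrho w^{-2}.$$
Then $\ell\asymp w\varrho^{-1/3}$ and $\gamma\ell^2\asymp\varrho^{1/3}$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le n^aY$ w.o.p.\ for every $a>0$. The number of eigenvalues of $A$ below $E$ is denoted by $\cN_A(E)$.

Write $L=L_0+V$, where $L_0$ is the Dirichlet Laplacian and $V=-\sigma\sqrt\gamma\,\fa$. Functions are extended by zero, and $\psi_x=\psi(x,\cdot)$. Let $\nabla$ and $\nabla_y$ be the forward differences in $x$ and $y$, and let $\cD(\psi)=\|\nabla\psi\|^2+\|\nabla_y\psi\|^2$ be the form of $L_0$. For $\psi$ supported in the strip $0<y<w$, expansion in sines gives
\begin{equation}\label{strip}
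\|\psi\|^2\le Cw^2\cD(\psi),\qquad\psi(z)^2\le C\log w\,\cD(\psi).
\end{equation}
If $A$ is a Laplacian plus a potential and $\chi$ depends only on $x$, then
\begin{equation}\label{ims}
\ip{\chi\psi}{A\chi\psi}=\ip{\chi^2\psi}{A\psi}+\sum_x(\nabla\chi_x)^2\ip{\psi_x}{\psi_{x+1}}.
\end{equation}

\begin{lemma}\label{form}
We have $\sup_{\psi\ne0}|\ip\psi{V\psi}|/\cD(\psi)\prec\sqrt\varrho$.
\end{lemma}

\begin{proof}
Choose functions $\chi_j(x)$ with $\sum_j\chi_j^2=1$, with $|\nabla\chi_j|\le C/w$, and with supports of length $2w$ and bounded overlap. By \eqref{strip} and \eqref{ims}, $\sum_j\cD(\chi_j\psi)\le C\cD(\psi)$. By a union bound, it suffices to treat functions supported in one piece of $\Omega_n$ of length $2w$.

Let $G$ be the Dirichlet Green function of that piece. In the Hilbert--Schmidt space, $G^{1/2}VG^{1/2}$ is a sum of $O(w^2)$ independent centered vectors. Their norms are $|V(z)|G(z,z)\le C|V(z)|\log w$. By the Marcinkiewicz--Zygmund inequality, the norm of the sum is $O(\sqrt\gamma\,w\log w)$ in every $L^j(\mathbb P)$. Finally $\sqrt\gamma\,w=\sqrt\varrho$.
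\end{proof}

We next remove the tip of the domain. Let $n_1=\lfloor np^{-1}(1/4)\rfloor$, and let $L'$ be the restriction of $L$ to $x\le n_1$. Take $\chi_1^2+\chi_2^2=1$ with gradients $O(1/n)$, where $\chi_1$ is supported in $x\le n_1$ and $\chi_2$ in $p(x/n)\le1/3$. On the latter region $L\ge8\pi^2/w^2$ w.o.p., by Lemma \ref{form}. So \eqref{ims} and the min-max principle give, w.o.p.,
\begin{equation}\label{tip}
\cN_{L'}(E)\le\cN_L(E)\le\cN_{L'}(E+Cn^{-2})\qquad\text{for all }E\le4\pi^2/w^2.
\end{equation}
Note that $n^{-2}=\varrho\gamma$. All operators below are restricted to $1\le x\le n_1$.

\subsection{Smoothed transverse ground states}

The column at $x$ is $\{0<y<W_x\}$, where $W_x=\lceil wp(x/n)\rceil$. Its ground state and lowest energy are
$$\phi_x^0(y)=\sqrt{2/W_x}\,\sin(\pi y/W_x)\,1_{0<y<W_x},\qquad\mu_x=2-2\cos(\pi/W_x)=U(x)+O(w^{-3}).$$
Let $\nu=\lceil\sqrt w\rceil$. For $0\le x\le n_1+1$, let $\phi_x$ be the unit vector in the direction of $\sum_{i=0}^{\nu-1}\phi^0_{x+i}$. It is supported in the column at $x$, because $W$ is nonincreasing. In the range considered, $\|\phi_x^0-\phi_{x'}^0\|_\infty\le Cw^{-3/2}|W_x-W_{x'}|$. Consequently
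\begin{equation}\label{close}
\|\phi_x-\phi_x^0\|_\infty=o(w^{-1/2}),\qquad\|\phi_x-\phi_{x'}\|\le C\big(w^{-1}+|x-x'|/n\big).
\end{equation}

Define the isometry $J$ by $(Jf)_x=f_x\phi_x$, and let $Q=1-JJ^*$. Let $h_0=-\Delta+\mu$ on $\{1,\dots,n_1\}$, with zero boundary conditions. For a sequence $f$ and a symmetric matrix $A$, put
$$\|f\|_*^2=w^{-2}\|f\|^2+\|\nabla f\|^2,\qquad\|A\|_*=\sup_{f\ne0}|\ip f{Af}|/\|f\|_*^2.$$
Thus $\ip f{h_0f}\asymp\|f\|_*^2$. The geometric error will be measured by
$$\tau=w^{-3/2}+\varrho w^{-1/2}+\varrho^2.$$
We always have $\tau\le C\varrho$. Under \eqref{range} we have $\tau\le n^{-c}\varrho$.

\begin{lemma}\label{geom}
Let $a_x=\|\phi_{x+1}-\phi_x\|$ and $e_x=\|\nabla_y\phi_x\|^2-\mu_x\ge0$. Every finitely supported sequence $F$ with values in a Hilbert space satisfies
\begin{equation}\label{sob}
\sum_{x=0}^{n_1}(a_x^2+e_x)\|F_x\|^2\le C\tau\|F\|_*^2.
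\end{equation}
For all $f$ and all $g\in\operatorname{Ran}Q$,
\begin{equation}\label{blocks}
\|J^*L_0J-h_0\|_*\le C\tau,\qquad|\ip{Jf}{L_0g}|\le C\sqrt\tau\,\|f\|_*\cD(g)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $D_x=W_x-W_{x+\nu}\le C(1+\nu\varrho)$. The moving average telescopes, so $a_x\le CD_x/(\nu w)$. The form $\mathfrak q_x(\cdot)=\|\nabla_y\cdot\|^2-\mu_x\|\cdot\|^2$ is nonnegative on the column at $x$. For $0\le i<\nu$ we have $\mathfrak q_x(\phi^0_{x+i})=\mu_{x+i}-\mu_x\le CD_xw^{-3}$. Convexity gives $e_x\le CD_xw^{-3}$.

The sum of $D_x$ over $w$ consecutive sites is at most $C\nu(1+\varrho w)$. The sum of $a_x^2+e_x$ over these sites is therefore at most
$$Cw^{-3}(1+\nu\varrho)\,\nu(1+\varrho w)\le C\tau/w.$$
On such an interval, $\max\|F_x\|^2\le Cw\sum(w^{-2}\|F_x\|^2+\|\nabla F_x\|^2)$. This proves \eqref{sob}.

The first bound in \eqref{blocks} now follows from
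$$\cD(Jf)-\ip f{h_0f}=\sum_x\big(a_x^2f_xf_{x+1}+e_xf_x^2\big).$$
Since $g_x\perp\phi_x$, we also have
$$\ip{Jf}{L_0g}=\sum_x\Big(f_x\ip{\nabla\phi_x}{\nabla g_x}-(\nabla f_x)\ip{\nabla\phi_x}{g_x}+f_x\,\mathfrak q_x(\phi_x,g_x)\Big).$$
Here $|\mathfrak q_x(\phi_x,g_x)|\le\sqrt{e_x}\,\|\nabla_yg_x\|$. Apply Cauchy--Schwarz, and then \eqref{sob} to $f$ and to $g$.
\end{proof}

The operator $J^*VJ$ is multiplication by $v_x=\sum_y\phi_x(y)^2V(x,y)$. The $v_x$ are independent and centered. Since $\sum_y\phi_x^0(y)^4=3/(2W_x)$, we obtain from \eqref{close}
\begin{equation}\label{var}
\E v_x^2=(1+o(1))\frac{3\sigma^2}{2nw^2p(x/n)},\qquad\E|v_x|^j\le C_j\ell^{-3j/2},
\end{equation}
uniformly in $x$. Put $h_1=h_0+v$. Lemmas \ref{form} and \ref{geom} give $\|v\|_*\prec\sqrt\varrho$, so $\ip f{h_1f}\asymp\|f\|_*^2$ w.o.p.

\subsection{The Schur complement}

Fix $\kappa_0\in(2,4)$, with $\kappa_0>\kappa$ when \eqref{range} is assumed. The second eigenvalue of each column is at least $(4-o(1))\pi^2/w^2$. By \eqref{close}, for $g\in\operatorname{Ran}Q$ and $E\le\kappa_0\pi^2/w^2$,
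\begin{equation}\label{gap}
\|\nabla_yg_x\|^2-E\|g_x\|^2\ge c\|\nabla_yg_x\|^2\qquad\text{for every }x.
\end{equation}
Hence, w.o.p., $Q(L'-E)Q\ge c\,QL_0Q$ for all such $E$. Then $\cN_{L'}(E)$ is the number of negative eigenvalues of
\begin{equation}\label{schur}
S(E)=J^*(L'-E)J-J^*L'Q\,[Q(L'-E)Q]^{-1}\,QL'J,
\end{equation}
where the inverse is taken on $\operatorname{Ran}Q$.

\begin{proposition}\label{crude}
There is a random variable $\theta\prec\gamma$ such that, w.o.p., for all $0\le E\le2\pi^2/w^2$,
$$\cN_{h_1}(E-\theta)\le\cN_L(E)\le\cN_{h_1}(E+\theta).$$
\end{proposition}

\begin{proof}
By Lemmas \ref{form} and \ref{geom}, $|\ip{Jf}{L'g}|\prec\sqrt\varrho\,\|f\|_*\cD(g)^{1/2}$ simultaneously for all $f$ and all $g\in\operatorname{Ran}Q$. Thus $\|S(E)-(h_1-E)\|_*\prec\varrho$ simultaneously for all $E\le\kappa_0\pi^2/w^2$. So $S(E)$ lies between the two operators $(1\pm\theta')h_1-E$, for some $\theta'\prec\varrho$. Now use min-max and \eqref{tip}.
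\end{proof}

\section{Proof of the edge scaling limit}\label{s4}

We use the following special case of \cite[Theorem 5.1]{RRV}. Let $\ell\to\infty$, $\ell=o(n_1)$ and $\eta_x\ge0$. Suppose that $Y_n(X)=\sum_{x\le\ell X}(\ell^{-1}\eta_x+\ell v_x)$ converges in law, locally uniformly, to a continuous process $Y$. Suppose also that, for a tight sequence $\Theta=\Theta_n$,
$$X/\Theta-\Theta\le\eta_{\lfloor\ell X\rfloor}\le\Theta(1+X),\qquad\Big|\ell\sum_{\ell X<x\le\ell X'}v_x\Big|^2\le\Theta(1+X)^{1/2}$$
whenever $0\le X\le X'\le\min(X+1,n_1/\ell)$. Then the $k$ lowest eigenvalues of $-\ell^2\Delta+\eta+\ell^2v$ converge jointly in law to those of $-\frac{d^2}{dX^2}+Y'$ on $[0,\infty)$, with zero boundary condition.

Given a site $x_0$, let $B_i=[x_0+i\ell,x_0+(i+1)\ell)$ for $i\ge0$, and set $v_x=0$ for $x>n_1$. By \eqref{var} and Doob's inequality, the supremum over subintervals
\begin{equation}\label{osc}
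\Theta_0=\sup_{i\ge0}\ \sup_{I\subset B_i}\ (1+i)^{-1/4}\Big|\ell\sum_{x\in I}v_x\Big|\qquad\text{satisfies}\qquad\E\Theta_0^8\le C\sum_i(1+i)^{-2}\le C.
\end{equation}

\begin{proof}[Proof of Theorem \ref{edge}]
Take $\eta_x=\ell^2(\mu_x-\mu_0)$, where $\mu_0=2-2\cos(\pi/w)$. We have $w-W_x=\lfloor w(1-p(x/n))\rfloor$, and $\eta_x\asymp\delta_n(w-W_x)$ for $x\le n_1$. Together with \eqref{osc}, this gives the two growth conditions.

For $x=\ell X$ with $X$ bounded,
$$\eta_x=(1+o(1))\,\delta_n(w-W_x),\qquad w(1-p(x/n))=(1+o(1))X/\delta_n,\qquad\ell^3\E v_x^2\to4/\beta.$$
By the functional central limit theorem, $Y_n(X)$ converges to $\int_0^X\delta\lfloor s/\delta\rfloor\,ds+2\beta^{-1/2}b(X)$. The integrand is read as $s$ if $\delta=0$. So the lowest eigenvalues of $\ell^2(h_1-\mu_0)$ converge to those of $\mathcal H_{\beta,\delta}$. Proposition \ref{crude} transfers this to $\ell^2(L-\mu_0)$, because $\ell^2\theta\prec\varrho^{1/3}$.
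\end{proof}

\section{Contribution of the higher transverse modes}\label{s5}

For the rest of the paper we assume \eqref{range} and write $E=E_n$. For $0\le x\le x_*$ we have $E-U(x)\asymp(x_*-x)\ell^{-3}$. Therefore
\begin{equation}\label{scales}
x_*/\ell\to\infty,\qquad T\asymp\ell^{3/2}x_*^{1/2},\qquad\ell^2\ll T\le C/\gamma.
\end{equation}

Let $\cE(g)=\cD(g)-E\|g\|^2$. Let $R$ be the inverse of $Q(L_0-E)Q$ on $\operatorname{Ran}Q$, extended by zero. Then
\begin{equation}\label{varR}
\ip\psi{R\psi}=\max_{0\ne g\in\operatorname{Ran}Q}\ip\psi g^2/\cE(g).
\end{equation}
For $z=(x,y)$ and $z'=(x',y')$ we have
\begin{equation}\label{Rb}
R(z,z)\le C\log w,\qquad\|R\|\le Cw^2,\qquad|R(z,z')|\le Cw^2e^{-c|x-x'|/w}.
\end{equation}
The first two bounds follow from \eqref{strip} and \eqref{gap}. The third is the Combes--Thomas argument: $e^{sx}$ commutes with $Q$, and for $|s|\le c/w$ the symmetric part of $e^{sx}Q(L_0-E)Qe^{-sx}$ is still at least $cw^{-2}$ on $\operatorname{Ran}Q$.

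We split the second order term into its mean and its fluctuation,
$$J^*VRVJ=\Gamma+B,\qquad\Gamma_x=\sigma^2\gamma\sum_y\phi_x(y)^2R\big((x,y),(x,y)\big).$$
The mean $\Gamma$ is a multiplication operator, since the potential is independent from site to site. We have $0\le\Gamma_x\le C\gamma\log w$. By \eqref{varR} and Lemma \ref{form}, $\|B\|_*\prec\varrho$. The effective operator is
$$h=-\Delta+\mu+v-\Gamma.$$
As before, $\|v-\Gamma\|_*\prec\sqrt\varrho$, and $\ip f{hf}\asymp\|f\|_*^2$ w.o.p.

\subsection{Regularity of the mean}

\begin{lemma}\label{mean}
There is a deterministic sequence $\tilde\Gamma$, with supremum and total variation at most $C\gamma\log w$, such that $|\Gamma_x-\tilde\Gamma_x|\le n^{-c}\gamma$ for $\ell\le x\le n_1$.
\end{lemma}

\begin{proof}
Let $\ell\le x'\le x\le n_1$. Put $j=x-x'$ and $\epsilon'=j/n+n^{-c}$, with $c$ small. Let $z=(x,y)$ lie in the domain, and let $z'=(x',y)$. By \eqref{varR}, choose $g\in\operatorname{Ran}Q$ with $\cE(g)=1$ and $g(z)^2=R(z,z)$. Define
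$$\hat g_s=\min(1,s_+/\ell)\,g_{s+j}.$$
This function is supported in the domain, because the columns grow towards the left. Also $\hat g(z')=g(z)$. The column terms \eqref{gap} are nonnegative, so $\cE(\hat g)\le1+Cw/\ell$. Similarly $\cD(\hat g)\le C$.

Write $Q\hat g=\hat g-Jf$. Then $f_s=\ip{\phi_s-\phi_{s+j}}{\hat g_s}$, and \eqref{close} gives
$$|f_s|\le C\epsilon'\|\hat g_s\|,\qquad|\nabla f_s|\le C\epsilon'\|\nabla\hat g_s\|+(a_s+a_{s+j})\|\hat g_s\|.$$
By Lemma \ref{geom}, $\cD(Jf)^{1/2}\le C\|f\|_*\le C\epsilon'$. Hence $\cE(Q\hat g)\le1+C\epsilon'$, and $|Jf(z')|\le C\epsilon'\sqrt{\log w}$ by \eqref{strip}. Using $Q\hat g$ in \eqref{varR}, we get $R(z',z')\ge R(z,z)-C\epsilon'\log w$. Since $\sum_y|\phi_x(y)^2-\phi_{x'}(y)^2|\le C\epsilon'$, it follows that
$$\Gamma_x\le\Gamma_{x'}+C_0\gamma\log w\,\big((x-x')/n+n^{-c}\big).$$

For $x\ge\ell$, set
$$\tilde\Gamma_x=\min_{\ell\le x'\le x}\big(\Gamma_{x'}+C_0\gamma\log w\,(x-x')/n\big),$$
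and extend it by a constant to $x<\ell$. For $x\ge\ell$, this sequence is a nonincreasing function plus a linear one. It lies in $[0,\Gamma_x]$, within $C_0n^{-c}\gamma\log w$ of $\Gamma_x$. Decreasing $c$ gives the claim.
\end{proof}

\subsection{Averaging of the fluctuation}

Let $\omega=\sqrt\varrho\,w^{-2}$, and let $\Pi$ be the spectral projection of $h$ onto $[E-\omega,E+\omega]$. The operators $\Pi$ and $B$ are dependent. We separate them by showing that, locally, the range of $\Pi$ is close to a deterministic two-dimensional space.

\begin{lemma}\label{fluct}
We have $\|\Pi B\Pi\|\prec n^{-c}\gamma$.
\end{lemma}

\begin{proof}
Let $M=\lfloor n^{\varepsilon/20}\rfloor$, so that $\varrho$ and $1/w$ are at most $M^{-20}$. For $j\ge0$ let
$$\chi_j(x)=\big(1-|x/(Mw)-j|\big)_+,\quad I_j=[(j-1)Mw,(j+1)Mw]\cap\Z_{\ge0},\quad U_j=U(jMw).$$
We use only those $j$ for which $I_j$ meets $[1,n_1]$. Call $j$ \emph{allowed} if $U_j\le E+(Mw)^{-2}$. Let $f\in\operatorname{Ran}\Pi$ be a unit vector, so that $\|f\|_*\le C/w$ and $\|(h-E)f\|\le\omega$. The estimates below hold simultaneously for all such $f$.

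\emph{Step 1: the forbidden region.} If $j$ is not allowed, then $U-E\ge\frac34(Mw)^{-2}$ on $I_j$. Choose a cutoff $\chi$ equal to $1$ where this inequality holds and to $0$ where $U-E\le\frac12(Mw)^{-2}$, with $|\nabla\chi|\le CM^2/n$. On its support, $\mu-E\ge\frac14(Mw)^{-2}$. By \eqref{ims}, w.o.p.,
$$\tfrac18M^{-2}\|\chi f\|_*^2\le\ip{\chi f}{(h-E)\chi f}\le\omega+CM^4n^{-2}\le CM^{-10}w^{-2}.$$
So the sum of $\chi_jf$ over the $j$ that are not allowed has $*$-norm at most $CM^{-4}/w$.

\emph{Step 2: local plane waves.} For allowed $j$, let $\mathcal V_j\subset\ell^2(I_j)$ be the two-dimensional space of solutions of $-\Delta g=(E-U_j)g$. Write $E-U_j=2-2\cos k$. Either $k$ is real and $O(1/w)$, or it is imaginary and $|k|\le1/(Mw)$. In both cases
\begin{equation}\label{flat}
\|g\|_\infty^2\le C(Mw)^{-1}\|g\|^2,\qquad g\in\mathcal V_j.
\end{equation}
This follows by summing a geometric series if $|k|Mw$ is large, and by compactness otherwise.

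Let $f^j\in\mathcal V_j$ agree with $f$ at the first two sites of $I_j$. In the interior of $I_j$,
$$F:=(-\Delta+U_j-E)f=(h-E)f-(\mu-U_j+v-\Gamma)f.$$
Let $Y$ be the largest modulus of a partial sum of $\mu-U_j+v-\Gamma$ over $I_j$, maximized over allowed $j$. By \eqref{var},
$$Y\prec Mw(w^{-3}+M\gamma)+\sqrt{M\gamma}\le CM^{-9}/w.$$
Summation by parts bounds the partial sums of $F$ by
$$\mathsf s_j=C\sqrt{Mw}\,\big(\|(h-E)f\|_{I_j}+Y\|f\|_{*,I_j}\big),$$
where the subscript restricts a norm to $I_j$.

By Duhamel's formula, $f^j-f$ is the one-sided convolution of $F$ with $\sin(kx)/\sin k$. For $0\le x\le2Mw$, the first differences of this kernel are $O(1)$ and its second differences are $O(1/w)$. Summing by parts again, we get $|f-f^j|\le CMw\,\mathsf s_j$ and $|\nabla(f-f^j)|\le CM\mathsf s_j$ on $I_j$. Therefore
$$\Big(\sum_{j\text{ allowed}}\|f-f^j\|_{*,I_j}^2\Big)^{1/2}\le CM^2w\,(\omega+Y/w)\prec M^{-7}/w.$$
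Put $\tilde f=\sum_{j\text{ allowed}}\chi_jf^j$, which vanishes at $0$. Together with Step 1, we have shown that
\begin{equation}\label{approx}
\|f-\tilde f\|_*\prec M^{-4}/w,\qquad\sum_j\|f^j\|^2\le C\quad\text{w.o.p.}
\end{equation}

\emph{Step 3: concentration.} For deterministic $g$ and $g'$, the quantity $\ip g{Bg'}$ is a centered quadratic form in the $\fa(z)$. Each $L^j(\mathbb P)$ norm of such a form is at most a constant times the Hilbert--Schmidt norm of its coefficient matrix \cite{Wh}. Also $\sum_{z'}R(z,z')^2\le\|R\|R(z,z)\le Cw^2\log w$. Thus
$$\ip g{Bg'}\prec\gamma\Big(\sum_{z,z'}Jg(z)^2R(z,z')^2Jg'(z')^2\Big)^{1/2}\prec\gamma\sqrt w\,\|g\|\,\|g'\|_\infty.$$
Apply this to $g=\chi_j\mathsf e$ and $g'=\chi_{j'}\mathsf e'$, where $\mathsf e$ and $\mathsf e'$ run over fixed orthonormal bases of $\mathcal V_j$ and $\mathcal V_{j'}$. By \eqref{flat}, all these matrix elements are $\prec\gamma M^{-1/2}$. If $|j-j'|\ge3$, they are $\prec e^{-cM}$ by \eqref{Rb}. Hence $\ip{\tilde f}{B\tilde f}\prec\gamma M^{-1/2}$. By \eqref{approx} and $\|B\|_*\prec\varrho$, replacing $\tilde f$ by $f$ changes this by $\prec\gamma M^{-4}$.
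\end{proof}

\subsection{Comparison below the level spacing}

\begin{proposition}\label{fine}
Fix $\Lambda>0$. W.o.p., for all $E'$ with $|E'-E|\le\Lambda/T$,
$$\cN_h(E'-n^{-c}\gamma)\le\cN_L(E')\le\cN_h(E'+n^{-c}\gamma).$$
\end{proposition}

\begin{proof}
By \eqref{scales}, $|E'-E|\le\omega/2$. So the forms $Q(L'-E')Q$ and $Q(L_0-E)Q$ agree up to a relative error $\prec\sqrt\varrho$, and so do their inverses. By \eqref{varR}, \eqref{blocks} and Lemma \ref{form},
$$\|R^{1/2}L_0Jf\|\le C\sqrt\tau\,\|f\|_*,\qquad\|R^{1/2}VJf\|\prec\sqrt\varrho\,\|f\|_*,$$
simultaneously for all $f$. Put $X=S(E')-(h-E')$. Expanding \eqref{schur}, we obtain
$$\|X+B\|_*\prec\tau+\sqrt{\tau\varrho}+\varrho^{3/2}\le n^{-c}\varrho.$$
Hence $\|X\|_*\prec\varrho$, and $\|\Pi X\Pi\|\prec n^{-c}\gamma$ by Lemma \ref{fluct}.

For $f'=\Pi f$ and $f''=(1-\Pi)f$,
$$|\ip f{Xf}|\le\|\Pi X\Pi\|\,\|f'\|^2+\|X\|_*\big(\varrho^{1/4}\|f'\|_*^2+2\varrho^{-1/4}\|f''\|_*^2\big).$$
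The spectral theorem gives $\|f'\|_*^2\le Cw^{-2}\|f'\|^2$ and $\|f''\|_*^2\le C\varrho^{-1/2}\ip{f''}{|h-E'|f''}$. So, w.o.p.,
$$\pm X\le n^{-c}\gamma\,\Pi+\tfrac12|h-E'|(1-\Pi).$$
The right side is a function of $h$, and its second term cannot change the sign of $h-E'$. The number of negative eigenvalues of $S(E')$ therefore lies between the two values $\cN_h(E'\pm n^{-c}\gamma)$. Now use \eqref{tip}.
\end{proof}

Since $T\gamma\le C$, it remains to find the limit of $T(\operatorname{spec}h-E)$.

\section{Proof of the carousel scaling limit}\label{s6}

\subsection{Pr\"ufer variables}

Under \eqref{range} we have $w^{-3}+\gamma\log w=o(\ell^{-2})$. For $1\le x\le x_*-\ell$, we can therefore define $k_x\in(0,\pi)$ and $\vartheta_x$ by
$$2-2\cos k_x=m_x:=E-\mu_x+\tilde\Gamma_x,\qquad\vartheta_x=\sum_{x'=1}^xk_{x'}.$$
Uniformly in this range, $\sin k_x=(1+o(1))\sqrt{E-U(x)}$. The equation $hf=(E+\lambda/T)f$ becomes
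$$f_{x+1}+f_{x-1}=(2\cos k_x+q_x)f_x,\qquad q_x=v_x+\tilde\Gamma_x-\Gamma_x-\lambda/T.$$
For a real solution put
$$Z_x=e^{-i\vartheta_x}\,\frac{e^{ik_x}f_x-f_{x-1}}{\sqrt{\sin k_x}},\qquad Z_x'=e^{-i\vartheta_x}\,\frac{f_{x+1}-e^{-ik_x}f_x}{\sqrt{\sin k_x}}.$$
Then $f_x^2\le|Z_x|^2/\sin k_x$. With $r_x=\frac12\log(\sin k_{x+1}/\sin k_x)$, direct substitution gives
\begin{align}
Z_x'&=Z_x+\frac{q_x}{2i\sin k_x}\big(Z_x-e^{-2i\vartheta_x}\overline{Z_x}\big),\label{half1}\\
Z_{x+1}&=Z_x'-r_xe^{-2i\vartheta_x}\overline{Z_x'}+O\big(r_x^2+|k_{x+1}-k_x|\big)|Z_x'|.\label{half2}
\end{align}
Both steps are real-linear maps of $\mathbb C$ with determinant one. The second is deterministic and does not depend on $\lambda$.

\subsection{Diffusion limit away from the turning point}

Fix $\eta\in(0,1)$, and let $d=d_n$ satisfy $\ell\ll d\le x_*$. Consider the stretch of sites
\begin{equation}\label{stretch}
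x(s)=\lfloor x_*-(1-s)d\rfloor+1,\qquad0\le s\le1-\eta.
\end{equation}
On this stretch $k_x\asymp\bar k:=(d/\ell^3)^{1/2}$, and $\bar kd\to\infty$. Here the constants may depend on $\eta$. Define
$$t_n(s)=\sum_{x(0)\le x<x(s)}\frac{\E v_x^2}{2\sin^2k_x},\qquad u_n(s)=\sum_{x(0)\le x<x(s)}\frac1{T\sin k_x}.$$
The summands are $O(1/d)$. So, along subsequences, $t_n$ and $u_n$ converge uniformly to Lipschitz functions $\hat t$ and $\hat u$. Let $\cT_\lambda(s)$ be the matrix that takes $Z_{x(0)}$ to $Z_{x(s)}$.

\begin{lemma}\label{diff}
For bounded $\lambda$ we have $\sup_s\E\|\cT_\lambda(s)\|^4\le C$. Along a subsequence as above, and jointly for finitely many sequences $\lambda_n\to\lambda$, the processes $\cT_{\lambda_n}$ converge in law, uniformly in $s$, to the fundamental solutions of
\begin{equation}\label{sde}
dZ=\frac1{2i}\Big[\big(\sqrt2\,d\mathcal B(\hat t)-\lambda\,d\hat u\big)Z-\overline Z\,d\cW(\hat t)\Big].
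\end{equation}
Here $\mathcal B$ is a standard real Brownian motion independent of $\cW$.
\end{lemma}

\begin{proof}
Regard \eqref{half1} and \eqref{half2} as successive independent factors $1+A_i$. By Lemma \ref{mean}, on the stretch,
$$\sum_x|\Gamma_x-\tilde\Gamma_x|/\sin k_x\le Cn^{-c}\gamma T+C\gamma\ell^2\log w\to0.$$
By Lemma \ref{sums}, the matrices $A_i$ from \eqref{half2} have a bounded sum of norms, and their partial sums tend to zero uniformly. Together with \eqref{var}, this gives
$$\sum_i\big(\|\E A_i\|+\E\|A_i\|^2+\E\|A_i\|^4\big)\le C.$$
The moment bound follows by expanding $\E|(1+A_i)\zeta|^4$ one factor at a time.

Up to factors $1+o(1)$, the summands of $t_n$ and $u_n$ form sequences with supremum and total variation $O(1/d)$. By Lemma \ref{sums} and summation by parts, their partial sums against $e^{-2i\vartheta_x}$ and $e^{-4i\vartheta_x}$ tend to zero. The fourth moments of $v_x/\sin k_x$ have sum $O(1/d)$. The functional central limit theorem now gives
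$$\sum_{x(0)\le x<x(s)}\frac{q_x}{\sin k_x}\,\big(1,e^{-2i\vartheta_x}\big)\ \Longrightarrow\ \big(\sqrt2\,\mathcal B(\hat t(s))-\lambda\hat u(s),\ \cW(\hat t(s))\big).$$
So the partial sums of the $A_i$ converge to the process that drives \eqref{sde}.

We conclude by \cite[Theorem 5.4]{KP}. For linear equations, it states that solutions converge jointly with their driving semimartingales, provided that the martingale parts have bounded expected quadratic variation and the remaining parts have bounded expected total variation. Both bounds were checked above.
\end{proof}

\begin{lemma}\label{dyadic}
Fix $\Lambda$. There is $K$ such that, for all large $n$, all $K\ell\le d\le x_*$, all $|\lambda|\le\Lambda$ and all unit vectors $\zeta$,
$$\E|\cT_\lambda(1/2)^{-1}\zeta|^{-2}\le2^{1/4},\qquad\sup_{s\le1/2}\E\|\cT_\lambda(s)\|^2\le K.$$
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples along which $K$, $n$ and $d/\ell$ tend to infinity. We may assume that $\lambda$, $\zeta$, $t_n$ and $u_n$ converge. By Lemma \ref{diff}, the second inequality holds eventually.

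Since $|\cT^{-1}\zeta|^{-1}\le\|\cT\|$, the first expectation converges to $\E|\cT^{-1}\zeta|^{-2}$, where $\cT$ is the fundamental solution of \eqref{sde} at $s=1/2$. Rotating $Z$ in \eqref{sde} only rotates $\cW$, so this limit does not depend on $\zeta$. For any real $2\times2$ matrix of determinant one, the average of $|\cT^{-1}\zeta|^{-2}$ over the unit circle is $1$. The limit is therefore $1$, a contradiction.
\end{proof}

\subsection{The turning point}

Let $x_0=\lfloor(1-\eta)x_*\rfloor+1$. Let $f^L$ be the solution with $f_0=0$ and $f_1=1$. Let $f^R$ be the solution with $f_{n_1+1}=0$ and $f_{n_1}=1$. Let $\varphi^L(\lambda)$ and $\varphi^R(\lambda)$ be the corresponding values of $2\arg Z_{x_0}$, chosen continuously in $\lambda$. They depend on $(v_x)_{x<x_0}$ and on $(v_x)_{x\ge x_0}$ respectively, so they are independent.

With a dot for $\partial_\lambda$, we have $\operatorname{Im}(\overline{Z_x}\dot Z_x)=f_x\dot f_{x-1}-f_{x-1}\dot f_x$. This Wronskian increases by $f_x^2/T$ from $x$ to $x+1$. Hence
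\begin{equation}\label{deriv}
\dot\varphi^L=\frac2T\,\frac{\sum_{x<x_0}(f^L_x)^2}{|Z^L_{x_0}|^2},\qquad\dot\varphi^R=-\frac2T\,\frac{\sum_{x\ge x_0}(f^R_x)^2}{|Z^R_{x_0}|^2}.
\end{equation}

\begin{lemma}\label{right}
For all $\Lambda,a>0$,
$$\lim_{\eta\to0}\limsup_{n\to\infty}\mathbb P\big(|\varphi^R(\Lambda)-\varphi^R(-\Lambda)|>a\big)=0.$$
\end{lemma}

\begin{proof}
We drop the superscript $R$. Let $d_j=2^{-j}\eta x_*$ and $x_j=\lfloor x_*-d_j\rfloor+1$. Let $j_*$ be the largest $j$ with $d_j\ge K\ell$, and put $\bar x=x_{j_*}$. The vector $Z_{x_{j+1}}$ is independent of the transfer matrix from $x_j$ to $x_{j+1}$. Applying Lemma \ref{dyadic} successively, we get
\begin{equation}\label{cond}
\E\big[\,|Z_{x_j}|^2/|Z_{x_0}|^2\ \big|\ v_x,\ x\ge x_j\big]\le2^{j/4},\qquad j\le j_*,\quad|\lambda|\le\Lambda.
\end{equation}
The same lemma and \eqref{scales} give, for $j<j_*$,
$$\E\sum_{x_j\le x<x_{j+1}}f_x^2/|Z_{x_j}|^2\le C\ell^{3/2}d_j^{1/2}\le CT\sqrt\eta\,2^{-j/2}.$$
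So the sites $x_0\le x<\bar x$ contribute at most $C\sqrt\eta$ to $\E|\dot\varphi|$ in \eqref{deriv}, with $C$ independent of $\eta$ and $\lambda$.

For the remaining sites we claim that
\begin{equation}\label{tail}
\sum_{x\ge\bar x}f_x^2\le\Theta\,\ell^2|Z_{\bar x}|^2\qquad\text{for all }|\lambda|\le\Lambda,
\end{equation}
where $\Theta$ is tight and depends only on $(v_x)_{x\ge\bar x}$. Given this, \eqref{cond} bounds the conditional expectation of their contribution by
$$2\Theta\ell^22^{j_*/4}/T\le C\Theta(\ell/x_*)^{1/4},$$
which tends to zero in probability. Integration over $\lambda$ and Markov's inequality then prove the lemma.

To prove \eqref{tail}, let $P=\mu+v-\Gamma-E-\lambda/T$. Summation by parts in the equation gives
$$\sum_{x\ge\bar x}\big((\nabla f_x)^2+P_xf_x^2\big)=-f_{\bar x}\nabla f_{\bar x-1}.$$
Use the intervals $B_i$ and the variable $\Theta_0$ from \eqref{osc}, started at $\bar x$. On $B_i\cap[1,n_1]$ we have $ci-C\le\ell^2(P-v)\le C(1+i)$. Summation by parts also gives
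$$\Big|\sum_{B_i}v_xf_x^2\Big|\le\sum_{B_i}(\nabla f_x)^2+C(1+\Theta_0^2)(1+i)^{1/2}\ell^{-2}\sum_{B_i}f_x^2.$$
Consequently, for a tight $\Theta_1$,
\begin{equation}\label{tail2}
\sum_{x\ge\bar x}f_x^2\le\ell^2|f_{\bar x}\nabla f_{\bar x-1}|+\Theta_1\sum_{\bar x\le x\le\bar x+\Theta_1\ell}f_x^2.
\end{equation}

On the range of the last sum, $Y_x=\sum_{x'=\bar x}^xP_{x'}$ is bounded in modulus by $\Theta_2/\ell$, for a tight $\Theta_2\ge1$. Put $F_x=\nabla f_x-Y_xf_x$. Then
$$f_{x+1}=f_x+F_x+Y_xf_x,\qquad F_{x+1}=F_x-Y_x(F_x+Y_xf_x),\qquad F_{\bar x}=\nabla f_{\bar x-1}.$$
So $|f_x|+\ell|F_x|$ grows by a factor of at most $1+C\Theta_2^2/\ell$ per step. The right side of \eqref{tail2} is thus at most a tight multiple of $\ell f_{\bar x}^2+\ell^3(\nabla f_{\bar x-1})^2$. Since $k_{\bar x}\asymp1/\ell$, this quantity is comparable to $\ell^2|Z_{\bar x}|^2$.
\end{proof}

\subsection{Completing the proof}

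\begin{proof}[Proof of Theorem \ref{general}]
Apply Lemma \ref{diff} with $d=x_*$. By \eqref{var}, $t_n$ and $u_n$ are Riemann sums up to factors $1+o(1)$. If $\kappa>1$, their limits are $\hat t(s)=t(s\xi_*)$ and $\hat u(s)=u(s\xi_*)$. If $\kappa=1$, then $E-U(x)\sim(x_*-x)\ell^{-3}$ and $\E v_x^2\sim(4/\beta)\ell^{-3}$ for $x<x_*$, so
$$\hat t(s)=-\tfrac2\beta\log(1-s),\qquad\hat u(s)=1-\sqrt{1-s}=1-e^{-\beta\hat t(s)/4}.$$
In both cases $\hat t(s)\to\infty$ as $s\to1$. Put $\mathsf u=\hat u\circ\hat t^{-1}$.

The initial value $Z_1^L$ is positive and independent of $\lambda$. With probability tending to one, all the factors \eqref{half1} and \eqref{half2} are close to the identity, uniformly for bounded $\lambda$. The argument of $Z^L_x$, followed step by step in $x$, is then continuous in $\lambda$. By Lemma \ref{diff} and It\^o's formula, the $\varphi^L(\lambda)$ converge jointly to the values at time $\hat t(1-\eta)$ of the solutions of
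$$d\varphi_\lambda=\lambda\mathsf u'(t)\,dt-\sqrt2\,d\mathcal B+\operatorname{Re}\big[e^{-i\varphi_\lambda}d\cW\big],\qquad\varphi_\lambda(0)=0.$$
Here $\varphi_0$ is a Brownian motion of variance $3t$. The differences $\alpha_\lambda=\varphi_\lambda-\varphi_0$ solve \eqref{sse}, driven by the complex Brownian motion $\int e^{-i\varphi_0}d\cW$.

By \eqref{deriv}, $\Phi=\varphi^L-\varphi^R$ is strictly increasing. Moreover $E+\lambda/T$ is an eigenvalue of $h$ exactly when $\Phi(\lambda)\in2\pi\Z$. The counting function of $T(\operatorname{spec}h-E)$ is therefore
$$N_n(\lambda)=\lfloor\Phi(\lambda)/2\pi\rfloor-\lfloor\Phi(0)/2\pi\rfloor.$$
Let $n\to\infty$ and then $\eta\to0$. By Lemma \ref{right}, $\Phi(\lambda)-\Phi(0)$ converges in law to $2\pi N(\lambda)$, jointly for finitely many $\lambda$. Also, $\varphi^L(0)$ is independent of $\varphi^R(0)$, and is asymptotically Gaussian with variance $3\hat t(1-\eta)$. Hence, for small $\eta$ and every $a>0$,
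$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{dist}(\Phi(0),2\pi\Z)\le a\big)\le Ca,$$
with $C$ independent of $\eta$. It follows that, with probability tending to one in the double limit, $N_n(\lambda)$ is the integer nearest to $(\Phi(\lambda)-\Phi(0))/2\pi$.

Since $N_n$ does not depend on $\eta$, its finite-dimensional distributions converge to those of $N$. This implies convergence of the point processes. Proposition \ref{fine} transfers it to $L=4-H_n$.

Finally let $\kappa>1$. Write $D=(\kappa p^2-1)^{1/2}$, and let $I$ be the denominator of $u$ in \eqref{clocks}. Then
$$\frac{du}{dt}=\frac{4\pi^2}{3\sigma^2}\,\frac DI,\qquad\frac d{du}\Big(\frac{du}{dt}\Big)=\frac{4\pi^2\kappa}{3\sigma^2}\,p'.$$
The first expression vanishes at $u=1$. It is therefore a constant multiple of $1-u$ if and only if $p'$ is constant on $[0,\xi_*]$. In that case \eqref{beta} gives $du/dt=\frac{\kappa\beta}4(1-u)$, and the limit is $\Sine_{\kappa\beta}$.
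\end{proof}

\begin{proof}[Proof of Theorem \ref{triangle}]
For $p(\xi)=1-\xi$, integration gives $T=nw\sqrt{\kappa_n-1}/(\pi\kappa_n)$. Apply Theorem \ref{general}.
\end{proof}

\appendix

\section{Exponential sums along the lattice boundary}\label{app}

\begin{lemma}\label{sums}
On the stretch \eqref{stretch} we have $\sum|r_x|\le C$, $\max|r_x|\to0$ and $\sum|k_{x+1}-k_x|\to0$. Uniformly over its subintervals $I$,
$$\sum_{x\in I}e^{-ij\vartheta_x}=o(d)\quad(j=2,4),\qquad\sum_{x\in I}r_xe^{-2i\vartheta_x}=o(1).$$
\end{lemma}

\begin{proof}
On the stretch, $m_x\asymp\bar k^2$. Since $\mu$ is monotone, Lemma \ref{mean} shows that $m$ has total variation $O(\bar k^2)$ and increments $o(\bar k^2)$. This gives the first three statements. Next, write
$$e^{-ij\vartheta_x}=\frac{e^{-ij\vartheta_x}-e^{-ij\vartheta_{x-1}}}{1-e^{ijk_x}}.$$
Summation by parts bounds the first sum by $C/\bar k=o(d)$.

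For the last sum define
$$X(j)=np^{-1}(1-j/w),\qquad y_j=\lceil X(j)\rceil-1,\qquad\mathsf k(j)=\big(E-\pi^2(w-j)^{-2}\big)^{1/2}.$$
Then $W_x=w-j$ exactly for $y_j<x\le y_{j+1}$. The stretch contains $\asymp\varrho d$ of the steps $y_j$, and $\varrho d\ge\varrho\ell\ge n^c$ by \eqref{range}. We have $r_x=(1+o(1))\nabla m_x/(4m_x)$. Up to an error with $\ell^1$ norm $o(1)$, the sequence $r$ is therefore supported on the steps, where it equals
$$-\frac{\pi^2}{2(w-j)^3\,\mathsf k(j)^2}.$$
These weights are monotone in $j$ and have size $O(1/(\varrho d))$.

It remains to describe the phases at the steps. For $y_j<x\le y_{j+1}$ we have $k_x=\mathsf k(j)+O(\gamma\log w/\bar k)$, since $w^{-4}\le\gamma$. Put $G(j)=\mathsf k(j)(X(j+1)-X(j))$, for real $j$. The function $X$ is increasing and concave, with
$$X'\asymp1/\varrho,\qquad|X''|\le C/(\varrho w),\qquad|X'''|\le C/(\varrho w^2).$$
Also $-\mathsf k'\asymp\bar k/(\varrho d)$, $|\mathsf k''|\le C\bar k/(\varrho d)^2$ and $\varrho d\le w$. Hence
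$$-G'\asymp A:=\frac{\bar k}{\varrho^2d}\le\frac C{(\varrho\ell)^2},\qquad|G''|\le\frac{CA}{\varrho d}.$$
Since $\mathsf k$ is monotone, replacing $y_{j+1}-y_j$ by $X(j+1)-X(j)$ changes the accumulated phase by $O(\bar k)$. The midpoint rule for the sum of the $G(j)$ has total error $O(A)$. Thus
$$\vartheta_{y_j}=g(j)+\mathsf r(j)+o(1),\qquad g'(j)=G(j-\tfrac12),$$
where $\mathsf r$ has total variation at most $Cd\gamma\log w/\bar k\le C\sqrt{d/n}\,\log w$.

Van der Corput's test \cite[Theorem 5.9]{Ti} states that if $|g''|\asymp A$ on an interval of length at most $\mathsf n$, then the sum of $e^{-2ig(j)}$ over that interval is $O(\mathsf nA^{1/2}+A^{-1/2})$. Take $\mathsf n\asymp\varrho d$, and note that $(\varrho d)^2A=(d/\ell)^{3/2}$. Summation by parts now gives
$$\Big|\sum_{x\in I}r_xe^{-2i\vartheta_x}\Big|\le C\Big(1+\sqrt{d/n}\,\log w\Big)\Big(\frac1{\varrho\ell}+\Big(\frac\ell d\Big)^{3/4}\Big)+o(1).$$
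This tends to zero, because $\varrho\ell\ge n^c$, $d/\ell\to\infty$, and $\sqrt{d/n}\,(\ell/d)^{3/4}\le\sqrt{\ell/n}\le n^{-c}$.
\end{proof}

\end{document}
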